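# SPECTRAL GAPS AND COMPUTATION WITH HIGH-DIMENSIONAL SPIKE-AND-SLAB POSTERIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Metropolis-within-Gibbs sampler of Atchadé and Bhattacharyya (2018) for the forward-backward envelope of a spike-and-slab posterior, in a linear regression with $p$ variables of which $s$ are active. Their mixing time bound is at least $pe^{Cs^2}$, and it requires strong signals and an initial model without false negatives. We remove both requirements and the exponential factor. For Gaussian designs with $n\ge Cs\log^2p$ observations and a Laplace slab at the lasso scale, we prove that the sampler has an inverse polynomial spectral gap. It therefore needs no warm start, no minimum signal strength and no cap on the model size. For flatter slabs we obtain polynomial mixing from any sparse initial model with residual sum of squares $O(n)$. In the original strong-signal regime we reduce the bound to $O(s^2\log p)$ iterations. The main step is a Poincaré inequality for the exact point-mass posterior.

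## 1. Introduction

Consider the recovery of a vector $\theta_\star\in\mathbb R^p$, with support $S$ of size $s\ge1$, from a realization $z$ of
$$Z=X\theta_\star+\varepsilon,\qquad \varepsilon\sim\mathbf N(0,I_n).$$
The columns $X_j$ of $X$ have unit norm, and $p$ may be much larger than $n$. The log-likelihood is $\ell(\theta)=-\frac12\|z-X\theta\|^2$. A spike-and-slab prior (Mitchell and Beauchamp (1988)) sets each coefficient to zero with probability $1-q$, and otherwise draws it from a slab, here the Laplace density with rate $\rho$. With $\mu_0$ the Dirac mass at $0$, the posterior is
$$\Pi(d\beta)=\frac{e^{\ell(\beta)}}{\mathcal Z}\prod_{j=1}^p\mathsf m(d\beta_j),\qquad \mathsf m(dt)=\mu_0(dt)+\alpha e^{-\rho|t|}dt,\qquad \alpha=\frac{q\rho}{2(1-q)}.\tag{1}$$
It has good contraction properties when $q=p^{-1-u}$ and $1/p\le\rho\le4\sqrt{\log p}$ (Castillo et al. (2015)). However, it is a mixture of $2^p$ mutually singular measures, which makes it hard to simulate.

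Atchadé (2015) proposed to smooth $\Pi$ with the forward-backward envelope. For a model $\delta\subseteq\{1,\dots,p\}$ and $\gamma>0$, let
$$h(\delta,\theta)=\min_{\operatorname{supp}\beta\subseteq\delta}\Big[-\ell(\theta)-\langle\nabla\ell(\theta),\beta-\theta\rangle+\rho\|\beta\|_1+\frac{\|\beta-\theta\|^2}{2\gamma}\Big],\tag{2}$$
$$\check\Pi_\gamma(\delta,d\theta)=\check{\mathcal Z}^{-1}\kappa^{|\delta|}e^{-h(\delta,\theta)}d\theta,\qquad \kappa=\alpha\sqrt{2\pi\gamma}.$$

Atchadé and Bhattacharyya (2018), hereafter AB, analyzed a Markov chain Monte Carlo (MCMC) sampler for $\check\Pi_\gamma$, recalled below as Algorithm 1. (They use noise variance $\sigma^2$ and columns of norm $\sqrt n$. Their $\theta,\rho,\gamma$ become ours after multiplication by $\sqrt n/\sigma$, $\sigma/\sqrt n$ and $n/\sigma^2$.) For $\rho=4/\sqrt{\log p}$, $\gamma\asymp1/\log p$ and $u$ large, their Theorem 15 bounds the mixing time by a multiple of
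$$p\exp\Big(Cs^2\Big[1+\frac{\mathcal C(X)^2\,p}{s\,n\log^2p}\Big]\Big),\tag{3}$$
where the coherence $\mathcal C(X)$ is of order $\sqrt p$ for Gaussian designs. The theorem assumes that $s=o(\log p)$, that all nonzero coefficients are much larger than $\sqrt{s\log p}$, and that the initial model contains $S$ and has $O(1)$ false positives. AB point out that their argument fails without strong signals, and their simulations show slow mixing from models with false negatives.

### 1.1. Main contributions

We prove three results about the same algorithm. The first two hold under deterministic conditions on the design (Theorem 5). We describe them here for Gaussian designs with $n\ge Cs\log^2p$ and an arbitrary $s$-sparse $\theta_\star$ (Corollary 7). "Polynomial" means polynomial in $n$, $p$, $1/\gamma$ and $\|z\|$.

1. If $2\sqrt{\log p}\le\rho\le4\sqrt{\log p}$, then for every $u>0$ the spectral gap is inverse polynomial. In particular the chain escapes in polynomial time from dense models and from models that miss every true variable.
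2. For every $\rho\in[1/p,4\sqrt{\log p}]$, including the choice of AB, and $u$ large, the chain mixes in polynomial time from any model with at most $cn/\log p$ variables and residual sum of squares $O(n)$. False negatives are allowed.
3. In the strong-signal regime of AB, the bound (3) can be replaced by $Cs^2\log p$, with no coherence condition (Theorem 8).

Earlier polynomial bounds for standard samplers restrict either the start or the state space. Atchadé (2021) and Jiang (2023) treat Gibbs samplers started from a model containing the detectable variables. Yang et al. (2016) and Zhou et al. (2022) allow any start, but they truncate the prior to small models and exclude coefficients near the detection threshold.

A second line of work designs algorithms for all signal strengths. Montanari and Wu (2024) need $n$ proportional to $p$. For a Gaussian slab and a signal drawn from the prior, the required sample size is $s^3\operatorname{polylog}p$ in Kumar et al. (2025), $s^{3/2}\log^2p+s\log^3p$ in Kumar et al. (2026), and $s\log^4p$ in Lee et al. (2026). These three algorithms rely on a preliminary sparse estimate or on annealing. For the Laplace slab, Kumar et al. (2025) need $n\ge s^3\operatorname{polylog}p$ and $\rho=O(1/s)$.

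To our knowledge, result 1 is the first inverse polynomial spectral gap for the untruncated posterior (1), or its envelope, with $p\gg n$. Its sample size is smaller than those just listed, it holds for each fixed $\theta_\star$, and the running time is logarithmic in the accuracy. The priors are different, so it does not contain the Gaussian-slab results. Our polynomial has high degree, which is compatible with the slow runs observed by AB. We do not claim that the exponents or the factor $\log^2p$ are optimal.

### 1.2. Outline of the paper

Section 2 identifies $\check\Pi_\gamma$ with a Gaussian convolution of $\Pi$, up to a factor close to one, and states the Poincaré inequality. Section 3 gives the mixing time results. The proofs are in Section 4.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_M^2=x'Mx$. The symbols $\theta_\delta$, $X_\delta$, $M_{\delta\delta}$ denote subvectors and submatrices. We set $G=X_S'X_S$, and $P_\perp$ is the projection on the orthogonal complement of the span of $X_S$. The marginals of $\check\Pi_\gamma$ are also written $\check\Pi_\gamma$, and $\Pi(\delta)=\Pi(\operatorname{supp}\beta=\delta)$. We put $\operatorname{osc}f=\sup f-\inf f$, and $C^1_b$ is the set of bounded functions with bounded continuous gradient.

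Constants $c,C$, and the meaning of "$p$ large", depend only on numbers declared to be fixed. We use two standard facts about an $m$-strongly log-concave law on $\mathbb R^d$: it satisfies $\operatorname{Var}f\le m^{-1}\mathbb E\|\nabla f\|^2$, and its mean squared distance to its mode is at most $d/m$.

## 2. Isoperimetric properties of $\Pi$ and $\check\Pi_\gamma$

The results of this section are deterministic. We make the following assumption throughout.

**H1.** *$q=p^{-1-u}$ for a fixed $u>0$, $\;1/p\le\rho\le4\sqrt{\log p}$, and $0<4\gamma\|X\|^2\le1$.*

Set $L=1+2\log(2/\alpha)$. Under H1 we have $\gamma\le1/4$ and $p\kappa\to0$, and for $p$ large
$$(2+u)\log p\le L\le(5+2u)\log p,\qquad \rho\le3\sqrt L.\tag{4}$$
Define
$$M=\gamma^{-1}I-X'X,\qquad w=\theta+\gamma\nabla\ell(\theta),\qquad r(x)=\frac{(|x|-\gamma\rho)_+^2}{2\gamma}.$$
The spectrum of $M$ lies in $[3/(4\gamma),1/\gamma]$. Since $\ell$ is quadratic, the bracket in (2) equals
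$$\mathcal H(\beta,\theta)=-\ell(\beta)+\rho\|\beta\|_1+\tfrac12\|\beta-\theta\|_M^2=\mathcal H(0,\theta)+\sum_j\Big[\rho|\beta_j|+\frac{\beta_j^2-2w_j\beta_j}{2\gamma}\Big].\tag{5}$$
Minimizing over each coordinate gives
$$e^{-h(\delta,\theta)}=e^{-\mathcal H(0,\theta)}\prod_{j\in\delta}e^{r(w_j)}.\tag{6}$$

**Proposition 1.** *Assume H1, and let $\Pi^\gamma=\Pi*\mathbf N(0,M^{-1})$. For all $z$ and $\delta$,*
$$e^{-p\kappa}\,\Pi^\gamma(d\theta)\le\check\Pi_\gamma(d\theta)\le e^{p\kappa}\,\Pi^\gamma(d\theta),\qquad \check\Pi_\gamma(\delta)\ge e^{-p\kappa}\,\Pi(\delta),$$
*and $\check{\mathcal Z}\le e^{p\kappa}(2\pi)^{p/2}\det(M)^{-1/2}\mathcal Z$.*

*Proof.* See Section 4.1. □

### 2.1. A Poincaré inequality

Proposition 1 allows us to work with the exact posterior. Our condition on the design is the following.

**H2.** *(i) $\|G-I\|\le1/(4L)$. (ii) For every $v\in\mathbb R^p$ vanishing on $S$,*
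$$\|X_S'Xv\|\le\frac1{11\sqrt L}\max\Big(\|Xv\|,\frac{\|v\|_1}{\sqrt s}\Big).$$

For $y\in\mathbb R^n$, define the posterior that uses only the columns in $S$, and its mean residual:
$$\Pi_S^y(dt)\propto e^{-\frac12\|y-X_St\|^2}\prod_{j\in S}\mathsf m(dt_j),\qquad R(y)=y-X_S\int t\,\Pi^y_S(dt).$$
Let $\lambda=\max_{j\notin S}|X_j'R(z)|$. This is a posterior analogue of the dual certificate used by Wainwright (2009) for the lasso.

**H3.** *One of the following holds.*

*(a) $\rho\ge\lambda+2$. In this case we set $k=p$.*

*(b) $\lambda\le2\sqrt{\log p}$, $u\ge200$, and $k\ge1$ is an integer such that $\|Xv\|^2\ge\frac12\|v\|^2$ whenever $\|v\|_0\le s+k$.*

**Remark 2.** These assumptions put no lower bound on the nonzero coefficients. Condition H2(ii) holds when the restricted isometry constant of order $2s$ is at most $1/(55\sqrt L)$; see Section 4.4. For fixed designs, the identity
$$R(z)=P_\perp\varepsilon+X_SG^{-1}X_S'R(z)\tag{7}$$
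and Lemma 11 below give $\lambda\le\max_j|X_j'P_\perp\varepsilon|+4\sqrt L\max_{j\notin S}\|G^{-1}X_S'X_j\|_1$.

**Theorem 3.** *Assume H1–H3, and put $\Pi_{>k}=\Pi(\|\beta\|_0>k)$. For $p$ large and all $f\in C_b^1(\mathbb R^p)$,*
$$\operatorname{Var}_\Pi f\le\frac{CL\|X\|^2}{\alpha}\int\|\nabla f\|^2d\Pi+Cp\,\Pi_{>k}\,(\operatorname{osc}f)^2.$$
*Under H3(a) the last term is zero.*

*Proof.* See Section 4.2. □

**Remark 4.** The power of $\alpha$ cannot be improved. Take $X=I$, $S=\{1\}$, and choose $z_1$ so that $\Pi(\beta_1=0)=1/2$. Let $f$ be a smooth function of $\beta_1$ with $f(0)=1$ and support in $[-1,1]$. By Lemma 10(iv), its variance is of order one and $\int\|\nabla f\|^2d\Pi\le\alpha^{1-o(1)}$, provided $f'(0)=0$.

## 3. Markov Chain Monte Carlo computation

### 3.1. The sampler

By (6), the events $\{j\in\delta\}$ are independent given $\theta$, with odds $\kappa e^{r(w_j)}$. Given $\delta$, AB use two Metropolis-Hastings kernels with target $\check\Pi_\gamma(\cdot\,|\,\delta)$.

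The kernel $K^{\rm rw}_\delta$ updates $\theta_\delta$ with the random walk proposal $\mathbf N(\theta_\delta,\tau_\delta^2I)$. We take $\tau_\delta^2=c_0\gamma/|\delta|$ for any fixed $c_0>0$, which is the scaling of their Theorem 15.

The kernel $K^{\rm in}_\delta$ updates $\theta_{\delta^c}$ with an independence proposal proportional to $e^{-\tilde h(\delta,\theta)}$. Here $\tilde h(\delta,\theta)=\mathcal H(\tilde J,\theta)$, and $\tilde J$ is the minimizer in (2) at the point $(\theta_\delta,0)$. This proposal is Gaussian with precision $M_{\delta^c\delta^c}$. An update of an empty block does nothing.

**Algorithm 1** (AB). *Draw $\theta\sim\nu_0$. At each iteration, stay put with probability $1/2$. Otherwise:*

1. *draw $\delta\sim\check\Pi_\gamma(\cdot\,|\,\theta)$;*
2. *update $\theta$ by applying $K^{\rm rw}_\delta$ and $K^{\rm in}_\delta$ in a uniformly random order.*

The resulting kernel $\check P_\gamma$ is lazy and reversible with respect to $\check\Pi_\gamma(d\theta)$. The initial distribution that AB attach to a model $\delta$ is
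$$\nu^{(\delta)}=\mathbf N\big(\hat\theta_\delta,(X_\delta'X_\delta)^{-1}\big)\otimes\mathbf N(0,\gamma I_{\delta^c}),$$
where $\hat\theta_\delta$ is the least squares estimate in the model $\delta$.

### 3.2. Mixing time

Our main result is the following.

**Theorem 5.** *Assume H1–H3. There is a constant $C$ such that, with*
$$T=\frac{C\,p^{4+2u}\,(p+\|z\|^2)^2\log^2(p/\gamma)}{\rho^4\gamma^{7/2}},$$
*the following holds for $p$ large. If $\nu_0\le B\,\check\Pi_\gamma$, then for all $N\ge0$*
$$\|\nu_0\check P_\gamma^N-\check\Pi_\gamma\|_{\rm tv}^2\le Be^{-N/T}+CpB^2\,\Pi_{>k}.$$
*Under H3(a) the last term is zero, and the spectral gap of $\check P_\gamma$ on $L^2(\check\Pi_\gamma)$ is at least $1/T$.*

*Proof.* See Section 4.3. □

**Remark 6.** The exact posterior can be sampled too. Let $\beta\sim\Pi$ and $\theta\,|\,\beta\sim\mathbf N(\beta,M^{-1})$. By (5), the coordinates of $\beta$ are independent given $\theta$. This is the augmentation of Ghosh and Clyde (2011), also used by Montanari and Wu (2024). By Proposition 1, drawing $\beta$ given the output of Algorithm 1 adds at most $p\kappa$ to the total variation error.

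One can also run the two-block Gibbs sampler for $(\beta,\theta)$, which has no bias. For bounded $f(\theta)$ we have $\|\nabla_\beta\mathbb E[f|\beta]\|^2\le\gamma^{-1}\operatorname{Var}(f|\beta)$. Under H1, H2 and H3(a), Theorem 3 therefore gives
$$\operatorname{Var}f\le\Big(1+\frac{CL\|X\|^2}{\alpha\gamma}\Big)\,\mathbb E\operatorname{Var}(f|\beta),$$
as in the analysis of the proximal sampler by Chen et al. (2022). With $4\gamma\|X\|^2=1$, the relaxation time is $O(\|X\|^4p^{1+u}\log p)$, whatever the size of $\theta_\star$.

### 3.3. Application to Gaussian designs

**Corollary 7.** *Let $X$ be a standard Gaussian matrix with normalized columns, independent of $\varepsilon$. Let $\theta_\star$ and $\rho$ be non-random, and assume H1. Fix $\zeta_0\in(0,1/2)$ and $A\ge2$. There is a constant $C_0$ such that if $p\ge C_0$ and*
$$n\ge C_0\,s\log^2p,$$
*then the following holds with probability at least $1-\zeta_0$.*

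*(a) If $\rho\ge2\sqrt{\log p}$, the spectral gap of $\check P_\gamma$ is at least $1/T$. For every $\theta_0\in\mathbb R^p$ and $\zeta\in(0,1)$, the chain started from $\mathbf N(\theta_0,\frac\gamma2I)$ is within $\zeta$ of $\check\Pi_\gamma$ in total variation once*
$$N\ge T\big(p+\|z\|^2+\|\theta_0\|^2/\gamma+2\log(1/\zeta)\big).$$

*(b) Suppose $u\ge u_0(A)$. Let $\delta$ be any model, possibly data dependent, with $|\delta|\le cn/\log p$ and $\|z-X_\delta\hat\theta_\delta\|^2\le An$, where $c>0$ is universal. Then*
$$\|\nu^{(\delta)}\check P^N_\gamma-\check\Pi_\gamma\|_{\rm tv}\le e^{-n/10}\qquad\text{for all }N\ge C_0nT.$$

*Proof.* See Section 4.4. □

The conditions on the initial model in (b) can be checked from the data. With high probability they hold for every model of that size containing $S$. They hold for the empty model when $\|z\|^2\le An$.

### 3.4. Application to strong signals

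We now return to the setting of AB, with non-random designs and $p\to\infty$. Assumptions H2 and H3 are not needed here.

**Theorem 8.** *Fix $A\ge1$, $\gamma_0>0$, $b\in(0,1]$ and $\zeta_0\in(0,1/2)$. Assume H1 with $\rho\le1$, $\gamma=\gamma_0/\log p$ and $u\ge u_0(A,\gamma_0,\zeta_0)$. Suppose that*
$$s=o(\log p),\qquad \min_{j\in S}|\theta_{\star j}|\ge\sqrt{\log p},\qquad \mathbb P\big(\Pi(S)\ge1-p^{-b}\big)\to1.$$
*Let $\delta_0\supseteq S$ be a non-random model with $|\delta_0|\le s+A$, such that the eigenvalues of $X_{\delta_0}'X_{\delta_0}$ lie in $[1/A,A]$. Then for $p$ large,*
$$\mathbb E\|\nu^{(\delta_0)}\check P_\gamma^N-\check\Pi_\gamma\|_{\rm tv}\le\zeta_0\qquad\text{for all }N\ge Cs^2\log p.$$

*Proof.* See Section 4.5. □

**Remark 9.** The hypothesis on $\Pi(S)$ is the model selection consistency on which Theorem 15 of AB rests. Under their design and signal assumptions it follows from their Corollary 10, used with a very small $\gamma$, and Proposition 1. As printed, their Theorem 15 also imposes their condition (23). That condition forces $\gamma^2p=o(\log p)$, so it cannot hold when $\gamma\asymp1/\log p$. Theorem 8 does not use it.

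## 4. Proofs

We write $\check\Pi$ for $\check\Pi_\gamma$, and take $p$ large throughout.

### 4.1. Proof of Proposition 1

Let
$$\psi(x)=(2\pi\gamma)^{-1/2}\int e^{(2xt-t^2)/(2\gamma)-\rho|t|}\,dt.$$
The exponent is $\gamma^{-1}$-strongly concave with maximum $r(x)$, so $\psi\le e^r$. If $r(x)>0$, integrating only over $t$ with the sign of $x$ gives $\psi\ge e^r\,\mathbb P(\mathbf N(0,1)\le\sqrt{2r})\ge e^r-1$. The last bound is trivial when $r(x)=0$. Hence
$$1+\kappa\psi\le1+\kappa e^r\le(1+\kappa)(1+\kappa\psi).$$
Put $c_M=(2\pi)^{p/2}\det(M)^{-1/2}$. By (5) and (6),
$$c_M\mathcal Z\,\Pi^\gamma(d\theta)=e^{-\mathcal H(0,\theta)}\prod_j\big(1+\kappa\psi(w_j)\big)d\theta,\qquad \check{\mathcal Z}\,\check\Pi(d\theta)=e^{-\mathcal H(0,\theta)}\prod_j\big(1+\kappa e^{r(w_j)}\big)d\theta.$$
The ratio of the second density to the first lies in $[1,e^{p\kappa}]$. So does $\check{\mathcal Z}/(c_M\mathcal Z)$, by integration. This proves the first and last claims. Comparing the terms indexed by $\delta$ in the two expanded products gives $c_M\mathcal Z\,\Pi(\delta)\le\check{\mathcal Z}\,\check\Pi(\delta)$, and the remaining claim follows. □

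### 4.2. Proof of Theorem 3

We integrate out the true variables, and show that the remaining coordinates drift towards zero unless some of them are small and nonzero. That exception has small conditional probability whatever the other coordinates are. The passage from a drift condition to a Poincaré inequality follows the principle of Bakry et al. (2008); see Paliy and Sohn (2026) for a recent use of inward drift for Ising models.

**Lemma 10.** *For $y\in\mathbb R$ and $\eta\in[1,2]$, let $t$ have law $\mu(dt)\propto e^{yt-\eta t^2/2}\mathsf m(dt)$. Then:*

*(i) $\operatorname{Var}t\le L$;*

*(ii) $\operatorname{Var}f(t)\le(4/\alpha)\,\mathbb Ef'(t)^2$ for $f\in C^1_b$;*

*(iii) if $\eta=1$, then $|y-\mathbb Et|\le4\sqrt L$;*

*(iv) if $\eta=1$ and $0<a\le\sqrt L$, then $\mu(0<|t|\le a)\le2a\alpha e^{a\sqrt L}$.*

*Proof.* By symmetry take $y\ge0$. The law of $t$ given $t\neq0$ has density $\nu(t)=I^{-1}e^{yt-\eta t^2/2-\rho|t|}$. It is $1$-strongly log-concave with mode $x=(y-\rho)_+/\eta$. The atom has mass $p_0=1/(1+\alpha I)$. If $x>0$, integrating over $[x,\infty)$ gives $I\ge\frac12e^{x^2/2}$. In all cases,
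$$p_0\le\min\big(1,e^{(L-1-x^2)/2}\big).\tag{8}$$
Hence $\mathbb E(t-x)^2\le1+p_0x^2\le L$. This gives (i). It also gives (iii), since $|y-x|\le\rho\le3\sqrt L$ when $\eta=1$.

For (iv), the inequality $yt-\rho|t|\le x|t|$ bounds the probability by $2a\alpha p_0e^{ax}$. By (8), $p_0e^{ax}\le e^{a\sqrt L}$.

For (ii), let $\bar\nu(t)$ be $\nu((t,\infty))$ for $t>0$ and $\nu((-\infty,t))$ for $t<0$. Then
$$\big(\nu(f)-f(0)\big)^2\le\Big(\int|f'|\,\bar\nu\Big)^2\le\nu(f'^2)\int\frac{\bar\nu^2}{\nu}.$$
Outside $[0,x]$, strong log-concavity gives $\bar\nu\le\sqrt{\pi/2}\,\nu$. On $[0,x]$ we have $\bar\nu\le1$ and $\nu(t)\ge e^{t^2/2}/I$. So the last integral is at most $\pi/2+I\sqrt{\pi/2}$. Since $p_0I\le1/\alpha$,
$$\operatorname{Var}_\mu f=(1-p_0)\big[\operatorname{Var}_\nu f+p_0(\nu(f)-f(0))^2\big]\le\Big(1+\frac\pi2+\frac{\sqrt{\pi/2}}\alpha\Big)\mu(f'^2).$$
As $\alpha\le1$, this proves (ii). □

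The next lemma uses the Gaussian decoupling of Bauerschmidt and Bodineau (2019), which Montanari and Wu (2024) apply to the whole design. We apply it only to $X_S$.

**Lemma 11.** *Assume H1 and H2(i). For every $y\in\mathbb R^n$, the measure $\Pi_S^y$ satisfies*
$$\operatorname{Var}f\le\frac8\alpha\,\mathbb E\|\nabla f\|^2\quad(f\in C^1_b),\qquad \operatorname{Cov}(t)\preceq2L\,I,\qquad \|X_S'R(y)\|_\infty\le4\sqrt L.$$

*Proof.* Let $\eta=1+1/(4L)$ and $\Gamma=\eta I-G$, so that $0\preceq\Gamma\preceq I/(2L)$. Draw $\xi\,|\,t\sim\mathbf N(\Gamma^{1/2}t,I)$. Given $\xi$, the coordinates of $t$ are independent, with laws as in Lemma 10.

The negative log-density of $\xi$ has Hessian $I-\Gamma^{1/2}\operatorname{Cov}(t|\xi)\Gamma^{1/2}\succeq I/2$. Moreover
$$\|\nabla_\xi\mathbb E[f|\xi]\|^2=\|\Gamma^{1/2}\operatorname{Cov}(t,f|\xi)\|^2\le\tfrac12\operatorname{Var}(f|\xi).$$
The Poincaré inequality for $\xi$ thus gives $\operatorname{Var}f\le2\,\mathbb E\operatorname{Var}(f|\xi)$. The first claim follows from Lemma 10(ii) by tensorization. The second follows from Lemma 10(i), taking $f$ linear.

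For $j\in S$, the law of $t_j$ given the other coordinates is that of Lemma 10 with $\eta=1$ and field $y_j=X_j'(y-X_St)+t_j$. Hence $|X_j'R(y)|=|\mathbb E(y_j-t_j)|\le4\sqrt L$. □

For $v$ vanishing on $S$, define the drift
$$W(v)=-\langle Xv,R(z-Xv)\rangle+\rho\|v\|_1-\|v\|_0.$$

**Lemma 12.** *Under H1 and H2,*
$$W(v)\ge\tfrac12\|P_\perp Xv\|^2+(\rho-\lambda-1)\|v\|_1-\|v\|_0.$$

*Proof.* Put $x=Xv$ and $\Phi=\langle x,R(z)-R(z-x)\rangle$. Since $\langle x,R(z)\rangle\le\lambda\|v\|_1$, it suffices to show that $\Phi\ge\frac12\|P_\perp x\|^2-\|v\|_1$.

The Jacobian of $R$ is $I-X_S\operatorname{Cov}(t)X_S'$. By Lemma 11,
$$\Phi\ge\|x\|^2-2L\|X_S'x\|^2.$$
We also have $P_\perp R(y)=P_\perp y$, $\|X_S'R(y)\|\le4\sqrt{sL}$ and $\|G^{-1}\|\le4/3$. Therefore
$$\Phi=\|P_\perp x\|^2+(X_S'x)'G^{-1}X_S'\big(R(z)-R(z-x)\big)\ge\|P_\perp x\|^2-11\sqrt{sL}\,\|X_S'x\|.$$
Use the first bound if the maximum in H2(ii) is $\|x\|$, and the second otherwise. □

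We now prove Theorem 3. Expectations are under $\Pi$, and $v$ denotes $\beta$ with its coordinates in $S$ set to zero. Given $v$, the vector $\beta_S$ has law $\Pi_S^{z-Xv}$. Let $g(v)=\mathbb E[f|v]$. Subtracting a constant from $f$, we may assume $g(0)=0$, so that $|g|\le\operatorname{osc}f$. Put $\mathcal I=\alpha^{-1}\mathbb E\|\nabla f\|^2$.

*Step 1: reduction to $g$.* We have $\nabla g=\mathbb E[\nabla_{S^c}f|v]-X_{S^c}'X_S\operatorname{Cov}(\beta_S,f|v)$ and $\|X_{S^c}'X_S\|^2\le2\|X\|^2$. By Lemma 11, $g\in C^1_b$ and
$$\mathbb Ef^2\le\mathbb Eg^2+8\mathcal I,\qquad \mathbb E\|\nabla g\|^2\le CL\|X\|^2\,\mathcal I.\tag{9}$$

*Step 2: integration by parts.* Fix a nonempty $\delta\subseteq S^c$. On $\{\operatorname{supp}v=\delta\}$, the law of $v$ has a Lebesgue density $e^{-\Psi}$ on $\mathbb R^\delta$, with
$$\nabla\Psi(v)=-X_\delta'R(z-Xv)+\rho\operatorname{sign}(v_\delta).$$
This density is locally Lipschitz and decays exponentially, and $\nabla\Psi$ grows at most linearly. Let $\omega=(1+\|v\|^2)^{1/2}$. The vector field $v/\omega$ has norm at most one, and its divergence on $\mathbb R^\delta$ is at most $|\delta|/\omega$. The integral of $\operatorname{div}(g^2e^{-\Psi}v/\omega)$ vanishes. Summing over $\delta$, we get
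$$\mathbb E\big[g^2W/\omega\big]\le2\,\mathbb E\big[|g|\,\|\nabla g\|\big]\le\tfrac14\mathbb Eg^2+4\,\mathbb E\|\nabla g\|^2.\tag{10}$$

*Step 3: the drift is positive.* Let $a=3$ under H3(a), and $a=9\sqrt{\log p}$ under H3(b). Let $m_a(v)=\#\{j:0<|v_j|\le a\}$.

If $\|v\|_0\le k$, Lemma 12 gives $W(v)\ge\sum_{j:v_j\ne0}\varphi(|v_j|)$. Here $\varphi(t)=t-1$ in case (a), and $\varphi(t)=t^2/4-(\lambda+1)t-1$ in case (b). In case (b) we used $\|P_\perp Xv\|^2=\min_t\|Xv-X_St\|^2\ge\frac12\|v\|^2$, and we note that $a\ge4\lambda+8$. In both cases
$$\varphi(t)\ge\tfrac12(t+1)-a^2\mathbf 1\{t\le a\}.$$
For $v\ne0$ we have $\|v\|_1+\|v\|_0\ge\omega\ge1$. If $\|v\|_0>k$, Lemma 12 gives $W/\omega\ge-(\lambda+1)\sqrt p-p\ge-2p$. Altogether, for $v\neq0$,
$$W/\omega\ge\tfrac12-a^2m_a(v)-3p\,\mathbf 1\{\|v\|_0>k\}.$$
Since $g(0)=0$, inserting this in (10) yields
$$\tfrac14\mathbb Eg^2\le4\,\mathbb E\|\nabla g\|^2+a^2\,\mathbb E[g^2m_a]+3p\,\Pi_{>k}(\operatorname{osc}f)^2.\tag{11}$$

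*Step 4: small nonzero coordinates.* By (4), $a\le\sqrt L$. Let $\varpi=2a\alpha e^{a\sqrt L}$, and let $f_j$ be the conditional mean of $f$ given $(\beta_i)_{i\ne j}$. We use Jensen's inequality, then $f^2\le2f_j^2+2(f-f_j)^2$, and then Lemma 10(ii) and (iv) for the conditional law of $\beta_j$. This gives
$$\mathbb E[g^2m_a]\le\sum_{j\notin S}\mathbb E\big[f^2\,\mathbf 1\{0<|\beta_j|\le a\}\big]\le2p\varpi\,\mathbb Ef^2+8\mathcal I.$$
In case (a), $a^2p\varpi\le p^{-u+o(1)}$. In case (b), $a^2p\varpi\le p^{-u+9\sqrt{5+2u}+o(1)}$, and $u>9\sqrt{5+2u}$ for $u\ge200$. So $a^2p\varpi\to0$ in both cases. Combining with (9) and (11),
$$\mathbb Ef^2\le o(1)\,\mathbb Ef^2+CL\|X\|^2\,\mathcal I+12p\,\Pi_{>k}(\operatorname{osc}f)^2.$$
Since $\operatorname{Var}f\le\mathbb Ef^2$, the theorem follows. □

### 4.3. Proof of Theorem 5

We begin with two standard lemmas. The first follows the argument of Andrieu et al. (2024).

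**Lemma 13.** *Let $\mu\propto e^{-V}$ be a probability on $\mathbb R^d$, where $V$ is convex with $\gamma^{-1}$-Lipschitz gradient. Let $\varrho=\int\|x\|\,d\mu$, or let $\varrho=m^{-1/2}$ if $V$ is $m$-strongly convex. The random walk Metropolis kernel with proposal variance $\tau^2=c_0\gamma/d$ has spectral gap at least $c/(1+\varrho^2d/\gamma)$.*

*Proof.* For $\xi\sim\mathbf N(0,I)$ we have $V(x+\tau\xi)-V(x)\le\tau\langle\nabla V(x),\xi\rangle+c_0\|\xi\|^2/(2d)$. The sign of the first term is independent of $\|\xi\|$. By Jensen's inequality, the acceptance probability is at least $2c_1$, where $c_1=e^{-c_0/2}/4$.

Suppose $\|x-x'\|\le c_1\tau$ and $V(x)\le V(x')$. The two proposal laws are within $c_1$ in total variation, and each proposed point is at least as likely to be accepted from $x'$ as from $x$. So the two transition laws overlap by at least $c_1$.

For either choice of $\varrho$, every measurable partition $E_1,E_2,E_3$ of $\mathbb R^d$ satisfies
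$$\mu(E_3)\ge c\,\varrho^{-1}\operatorname{dist}(E_1,E_2)\,\mu(E_1)\mu(E_2).$$
See Kannan et al. (1995) and Vempala (2005, Section 4) for the first choice, and Bakry and Ledoux (1996) for the second.

Given a set $E$, let $E_1\subseteq E$ and $E_2\subseteq E^c$ consist of the points that cross to the other side with probability less than $c_1/2$. Then $\operatorname{dist}(E_1,E_2)\ge c_1\tau$, and the flow from $E$ to $E^c$ is at least $c_1\mu(E_3)/4$. Either $\mu(E_3)\ge\frac12\min(\mu(E),\mu(E^c))$, or $\mu(E_1)\mu(E_2)\ge\frac14\mu(E)\mu(E^c)$. So the conductance is at least $c\min(1,\tau/\varrho)$, and Cheeger's inequality (Lawler and Sokal (1988)) concludes. □

The second lemma is a form of Lemma 1 of Atchadé (2021).

**Lemma 14.** *Let $P$ be lazy and $\mu$-reversible, with Dirichlet form $\mathcal E$. Suppose that $\operatorname{Var}_\mu f\le T\mathcal E(f)+\epsilon(\operatorname{osc}f)^2$ for all bounded $f$, where $T\geq1$. If $\nu\le B\mu$ has mass $m\le1$, then $\|\nu P^N-m\mu\|_{\rm tv}^2\le Be^{-N/T}+\epsilon B^2$.*

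*Proof.* The density $f_N=P^N(d\nu/d\mu)$ takes values in $[0,B]$, and $\operatorname{Var}f_0\le B$. Since $P^2\preceq P$,
$$\operatorname{Var}f_{N+1}\le\operatorname{Var}f_N-\mathcal E(f_N)\le(1-1/T)\operatorname{Var}f_N+\epsilon B^2/T.$$
Iterate, and apply the Cauchy-Schwarz inequality. □

We next describe the components of $\check\Pi$. Given $\delta$, set
$$y=\theta_{\delta^c},\qquad F=M_{\delta\delta}^{-1}M_{\delta\delta^c},\qquad x=\theta_\delta+Fy,\qquad \Lambda=M_{\delta^c\delta^c}-M_{\delta^c\delta}F.$$
Let $U_\delta(t)=\frac12\|z-X_\delta t\|^2+\rho\|t\|_1$. Completing the square in (5) gives
$$h(\delta,\theta)=V_\delta(x)+\tfrac12y'\Lambda y,\qquad V_\delta(x)=\min_t\big[U_\delta(t)+\tfrac12\|t-x\|^2_{M_{\delta\delta}}\big].\tag{12}$$
The Moreau envelope $V_\delta$ is convex with $\gamma^{-1}$-Lipschitz gradient. The Schur complement $\Lambda$ has spectrum in $[3/(4\gamma),1/\gamma]$. Under $\check\Pi(\cdot|\delta)$, the vector $y$ is $\mathbf N(0,\Lambda^{-1})$, and the law of $\theta_\delta$ given $y$ is a translate of the law proportional to $e^{-V_\delta}$.

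Now let $f(\theta)$ be bounded, and let $\mathcal E$ be the Dirichlet form of $\check P_\gamma$. With expectations under $\check\Pi$, put
$$\mathcal D_0=\mathbb E\operatorname{Var}(f|\delta),\qquad \mathcal D_1=\mathbb E\operatorname{Var}(f|\delta,\theta_{\delta^c}).$$
We compare $\operatorname{Var}f$, $\mathcal D_0$, $\mathcal D_1$ and $\mathcal E(f)$ in turn.

*Step 1: from the variance to $\mathcal D_0$.* Conditioning on the Gaussian summand shows that convolution with $\mathbf N(0,M^{-1})$ adds at most $4\gamma/3$ to the first constant in Theorem 3. By Proposition 1 and H1, every $g\in C_b^1$ therefore satisfies
$$\operatorname{Var}g\le\frac{CL}{\alpha\gamma}\,\mathbb E\|\nabla g\|^2+Cp\,\Pi_{>k}(\operatorname{osc}g)^2.\tag{13}$$
Take $\phi(\delta)=\mathbb E[f|\delta]$ and $g(\theta)=\mathbb E[\phi|\theta]$. Then $\operatorname{osc}g\le\operatorname{osc}f$ and $\mathbb E\operatorname{Var}(\phi|\theta)\le\mathbb E(\phi-f)^2=\mathcal D_0$. Hence $\operatorname{Var}f\le2\mathcal D_0+\operatorname{Var}g$.

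Let $p_j=\check\Pi(j\in\delta\,|\,\theta)$. We have $\partial g/\partial w_j=r'(w_j)\operatorname{Cov}(\phi,\mathbf 1\{j\in\delta\}\,|\,\theta)$. Since $r'^2=2r/\gamma$,
$$r'(w_j)^2\,p_j(1-p_j)\le\frac2\gamma\sup_{t\ge0}\,t\min(1,e^{-t}/\kappa)=\frac2\gamma\log(1/\kappa).$$
The indicators are independent given $\theta$, and $\partial w/\partial\theta=\gamma M$ has norm at most one. Bessel's inequality then gives $\|\nabla g\|^2\le\frac2\gamma\log(1/\kappa)\operatorname{Var}(\phi|\theta)$. In particular $g\in C^1_b$, and (13) yields
$$\operatorname{Var}f\le\frac{CL\log(1/\kappa)}{\alpha\gamma^2}\,\mathcal D_0+Cp\,\Pi_{>k}(\operatorname{osc}f)^2.\tag{14}$$

*Step 2: from $\mathcal D_0$ to $\mathcal D_1$.* Write $\mathcal D_1=\sum_\delta a(\delta)$, where
$$a(\delta)=\inf_\varphi\int\big(f(\theta)-\varphi(\theta_{\delta^c})\big)^2\,\check\Pi(\delta,d\theta).$$
For $y\sim\mathbf N(0,\Lambda^{-1})$, the spectral gap of the random scan Gibbs sampler (Amit (1996)) gives
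$$\operatorname{Var}\varphi(y)\le\frac{\max_j\Lambda_{jj}}{\lambda_{\min}(\Lambda)}\sum_j\mathbb E\operatorname{Var}(\varphi|y_{-j}).$$
Here the ratio is at most $4/3$. Applying this to $\varphi(y)=\mathbb E[f|\delta,y]$, we get
$$\check\Pi(\delta)\operatorname{Var}(f|\delta)\le a(\delta)+\frac43\sum_{j\notin\delta}\inf_\varphi\int\big(f(\theta)-\varphi(y_{-j})\big)^2\,\check\Pi(\delta,d\theta).$$
By (6), $\check\Pi(\delta,d\theta)\le\kappa^{-1}\check\Pi(\delta\cup\{j\},d\theta)$. So the $j$-th infimum is at most $\kappa^{-1}a(\delta\cup\{j\})$. Summing over $\delta$,
$$\mathcal D_0\le(2p/\kappa)\,\mathcal D_1.\tag{15}$$

*Step 3: from $\mathcal D_1$ to $\mathcal E$.* Both $K^{\rm rw}_\delta$ and $K^{\rm in}_\delta$ are positive operators on $L^2(\check\Pi(\cdot|\delta))$. Indeed $\min(a,a')$ on $[0,\infty)^2$, the Gaussian kernel, and their products are positive semidefinite kernels; see also Baxendale (2005). Hence
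$$\langle K^{\rm rw}_\delta f,K^{\rm in}_\delta f\rangle\le\tfrac12\|K^{\rm rw}_\delta f\|^2+\tfrac12\|K^{\rm in}_\delta f\|^2\le\tfrac12\langle f,K^{\rm rw}_\delta f\rangle+\tfrac12\langle f,K^{\rm in}_\delta f\rangle.$$
In terms of the Dirichlet forms of the two kernels, this implies
$$\mathcal E(f)\ge\frac14\sum_\delta\check\Pi(\delta)\big(\mathcal E^{\rm rw}_\delta(f)+\mathcal E^{\rm in}_\delta(f)\big).\tag{16}$$

From (12), $V_\delta(0)\le\|z\|^2/2$ and $V_\delta(x)\ge\rho\|x\|-\gamma\rho^2$. Under the law proportional to $e^{-V_\delta}$, convexity and integration by parts give
$$\mathbb EV_\delta(x)\le V_\delta(0)+\mathbb E\langle x,\nabla V_\delta(x)\rangle=V_\delta(0)+|\delta|.$$
Thus $\mathbb E\|x\|\le2(p+\|z\|^2)/\rho$. Lemma 13, applied conditionally on $(\delta,y)$, and (16) give
$$\mathcal D_1\le\frac{Cp\,(p+\|z\|^2)^2}{\gamma\rho^2}\,\mathcal E(f).\tag{17}$$

Combine (14), (15) and (17), and use $\alpha\kappa\ge c\rho^2p^{-2-2u}\gamma^{1/2}$. We obtain
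$$\operatorname{Var}f\le T\mathcal E(f)+Cp\,\Pi_{>k}(\operatorname{osc}f)^2.$$
Lemma 14 gives the mixing bound. Under H3(a), $\Pi_{>k}=0$, and the inequality extends to $L^2(\check\Pi)$ by density. □

### 4.4. Proof of Corollary 7

The columns of $X$ are independent and uniform on the sphere. We use Theorem 5.65 of Vershynin (2012). For such a matrix with $m$ columns, $\eta\in(0,1)$ and $n\ge C\eta^{-2}d\log(em/d)$, it states that with probability at least $1-2e^{-c\eta^2n}$,
$$\big|\|Xv\|^2-\|v\|^2\big|\le\eta\|v\|^2\quad\text{for all $d$-sparse }v.$$
Orders $d$ larger than $m$ are replaced by $m$. We apply this three times:

- to $X_S$, with $d=s$ and $\eta=1/(4L)$;
- to $X$, with $d=2s$ and $\eta=1/(55\sqrt L)$;
- to $X$, with $d=2k$ and $\eta=1/2$, where $k=\lfloor c_2n/\log p\rfloor\ge s$ and $c_2\le1/16$ is a small universal constant.

For $C_0$ large, all three conclusions and the bound $\|\varepsilon\|^2\le1.1n$ hold with probability at least $1-\zeta_0/2$. The first conclusion is H2(i), and the third gives the eigenvalue condition in H3(b).

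For H2(ii), split $v$ into blocks $v_0,v_1,\dots$ of $s$ coordinates, in decreasing order of magnitude. Then $\sum_{i\ge1}\|v_i\|\le\|v\|_1/\sqrt s$. With $\eta=1/(55\sqrt L)$, the second conclusion gives $\|X_S'Xv_i\|\le\eta\|v_i\|$ and
$$\|v_0\|\le\sqrt2\|Xv_0\|\le\sqrt2\|Xv\|+\sqrt3\,\|v\|_1/\sqrt s.$$
Hence $\|X_S'Xv\|\le5\eta\max(\|Xv\|,\|v\|_1/\sqrt s)$, which is H2(ii).

The vector $R(z)$ is a function of $(X_S,\varepsilon)$, so it is independent of the other columns. When H2(i) holds and $\|\varepsilon\|^2\le1.1n$, Lemma 11 and (7) give $\|R(z)\|^2\le1.1n+22sL\le1.2n$. For a unit vector $x$ we have $\mathbb P(|X_j'x|>t)\le2e^{-nt^2/2}$. A union bound gives $\lambda\le1.8\sqrt{\log p}$, except with probability $2p^{-1/3}$. We work on all these events.

*Part (a).* H3(a) holds, so Theorem 5 gives the spectral gap. By Proposition 1, and by taking $\beta=(\theta_\delta,0)$ in (5),
$$\check{\mathcal Z}\le2(2\pi\gamma)^{p/2}(4/3)^{\min(n,p)/2}\mathcal Z,\qquad h(\delta,\theta)\le U_\delta(\theta_\delta)+\frac{\|\theta_{\delta^c}\|^2}{2\gamma}.\tag{18}$$
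Bound $\check\Pi(d\theta)$ below by $\check\Pi(\emptyset,d\theta)$. Using $\mathcal Z\le(1-q)^{-p}\le2$ and $\frac12\|\theta\|^2\le\|\theta-\theta_0\|^2+\|\theta_0\|^2$, we get
$$\mathbf N(\theta_0,\tfrac\gamma2I)\le\exp\big(p+\|z\|^2+\|\theta_0\|^2/\gamma\big)\,\check\Pi.$$
Theorem 5 concludes.

*Part (b).* H3(b) holds when $u\ge200$. We first bound $\Pi_{>k}$, along the lines of Castillo et al. (2015). Let $\Delta=\beta-\theta_\star$, and let $v$ be its part outside $S$. In the identity $G\Delta_S=X_S'X\Delta-X_S'Xv$, use H2 and $\|Xv\|\le\|X\Delta\|+\|X_S\|\|\Delta_S\|$. This gives
$$\|\Delta_S\|_1\le\sqrt s\,\|\Delta_S\|\le2\sqrt s\,\|X\Delta\|+\|v\|_1/3.$$
Therefore $\|\beta\|_1\ge\|\theta_\star\|_1+\frac12\|\Delta\|_1-3\sqrt s\|X\Delta\|$. Also $-\ell(\beta)\ge\frac14\|X\Delta\|^2-n$ and $9\rho^2s\le n$. Hence
$$\ell(\beta)-\rho\|\beta\|_1\le2n-\rho\|\theta_\star\|_1-\tfrac\rho2\|\Delta\|_1.$$
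So the models of size $j$ contribute at most $e^{2n-\rho\|\theta_\star\|_1}(4p^{-u})^j$ to $\mathcal Z$. In the other direction, integrating over $\Delta_S\in[0,1]^s$ in the model $S$ gives
$$\mathcal Z\ge\alpha^se^{-2n-2s-\rho s-\rho\|\theta_\star\|_1}\ge e^{-3n-\rho\|\theta_\star\|_1}.$$
Thus
$$\mathcal Z\le2e^{2n-\rho\|\theta_\star\|_1},\qquad \Pi_{>k}\le e^{5n}p^{-uk/2}.\tag{19}$$

Take $c=c_2/20$, so that the initial model satisfies $|\delta|\le k/10$. Bound $\check\Pi(d\theta)$ below by $\check\Pi(\delta,d\theta)$. By (18) and $\det(X_\delta'X_\delta)\le1$,
$$\frac{d\nu^{(\delta)}}{d\check\Pi}(\theta)\le2e^{n/6}\,\mathcal Z\,\alpha^{-|\delta|}\exp\big(An/2+\rho\|\theta_\delta\|_1\big).$$
Under $\nu^{(\delta)}$, the variable $\|X_\delta(\theta_\delta-\hat\theta_\delta)\|^2$ is $\chi^2_{|\delta|}$. It is at most $n$ except with probability $2^{|\delta|/2}e^{-n/4}\le e^{-n/5}$. On this event $\|X_\delta\theta_\delta-X\theta_\star\|\le(\sqrt{A+1}+2)\sqrt n$. The isometry bound of order $2k$ and $\rho\sqrt k\le\sqrt n$ then give
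$$\rho\|\theta_\delta\|_1\le\rho\|\theta_\star\|_1+2(\sqrt{A+1}+2)\,n.$$

By (19) and $\alpha^{-1}\le p^{3+u}$, the law $\nu^{(\delta)}$ conditioned on this event is at most $B\check\Pi$, with $B=e^{C_An}p^{(3+u)k/10}$. Here $C_A$ depends only on $A$. For $u\ge u_0(A)$,
$$CpB^2\,\Pi_{>k}\le e^{(2C_A+6)n}p^{-uk/5}\le e^{(2C_A+6-c_2u/10)n}\le e^{-n}.$$
Moreover $Be^{-N/T}\le e^{-n}$ for $N\ge C_0nT$. By Theorem 5, the total variation distance is at most $e^{-n/5}+\sqrt2e^{-n/2}\le e^{-n/10}$. □

### 4.5. Proof of Theorem 8

Let $\check\Pi_\star=\check\Pi(\cdot|S)$, and use the notation of (12) with $\delta=S$. Take $u\ge2$. By Proposition 1, $\check\Pi(S)\ge1-2p^{-b}$ on an event whose probability tends to one. The comparisons of $\check\Pi$ with $\check\Pi_\star$ below are made on this event.

*Step 1: the independence proposal.* Let $D=\tilde h(S,\theta)-h(S,\theta)\ge0$. Let $J$ be the minimizer in (2), and let $\tilde w$ be the value of $w$ at $(\theta_S,0)$. Then $\tilde w_S-w_S=\gamma X_S'X_{S^c}y$. By (5), the optimality of $\tilde J$, and the fact that soft-thresholding is $1$-Lipschitz,
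$$D\le\gamma^{-1}\langle\tilde J-J,\tilde w-w\rangle\le\gamma\|X_S'X_{S^c}y\|^2.\tag{20}$$
Under $\check\Pi_\star$, the vector $X_S'X_{S^c}y$ is centered Gaussian with covariance at most $A\,I_s$. So for $t_0=8A\gamma_0$,
$$\check\Pi_\star(D>t_0)\le\mathbb P(\chi^2_s>8\log p)\le1/p.$$

Given $\theta_S$, the ratio of the target density to the proposal density is at most $e^D$. Hence, for two points where $D\le t_0$, the flow of $K^{\rm in}_S$ between them is at least $e^{-t_0}$ times the product of their target densities. It follows that, under $\check\Pi_\star$,
$$\mathbb E\operatorname{Var}(f|\theta_S)\le e^{t_0}\mathcal E^{\rm in}_S(f)+p^{-1}(\operatorname{osc}f)^2.\tag{21}$$

*Step 2: a weak Poincaré inequality.* The function $V_S$ is $(A+1)^{-1}$-strongly convex. By Lemma 13,
$$\mathbb E\operatorname{Var}(f|y)\le Cs\log p\;\mathcal E_S^{\rm rw}(f).\tag{22}$$
Let $\varphi=\mathbb E[f|\theta_S]$. We have $\nabla_y\mathbb E[\varphi|y]=-F'\operatorname{Cov}(\nabla V_S(x),\varphi\,|\,y)$, with $\|F\|\le1/3$ and $\operatorname{Cov}(\nabla V_S(x))=\mathbb E\nabla^2V_S(x)\preceq I/\gamma$. The Gaussian Poincaré inequality for $y$ gives $\operatorname{Var}\varphi\le2\,\mathbb E\operatorname{Var}(\varphi|y)$. Writing $\varphi=f-(f-\varphi)$, we obtain
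$$\operatorname{Var}_{\check\Pi_\star}f\le5\,\mathbb E\operatorname{Var}(f|\theta_S)+4\,\mathbb E\operatorname{Var}(f|y).$$
Together with (16), (21), (22) and $\check\Pi(S)\ge1-2p^{-b}$, this gives
$$\operatorname{Var}_{\check\Pi}f\le Cs\log p\;\mathcal E(f)+Cp^{-b}(\operatorname{osc}f)^2.\tag{23}$$

*Step 3: the first non-lazy iteration.* Probabilities in this step are over both $Z$ and the algorithm. Write the initial point as $\theta=\theta^0+y^0$, with $\theta^0$ supported on $\delta_0$ and $y^0$ on its complement. Then $Z-X\theta^0\sim\mathbf N(0,I_n)$. Each coordinate of
$$w-\theta^0=\gamma My^0+\gamma X'(Z-X\theta^0)$$
is therefore centered Gaussian with variance at most $2\gamma$. So $\|w-\theta^0\|_\infty\le\sqrt{8\gamma_0}$ except with probability $2/p$.

The coordinates of $\theta^0-\theta_\star$ are centered Gaussian with variance at most $2A$, and $|\delta_0\setminus S|\le A$. Hence, except with probability $\zeta_0/8+o(1)$,
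$$\max_{j\notin S}r(w_j)\le C_1\log p,\qquad \min_{j\in S}r(w_j)\ge c\log^2p,$$
where $C_1$ depends only on $A,\gamma_0,\zeta_0$. On this event, the first model drawn differs from $S$ with probability at most $\kappa p^{1+C_1}+s\kappa^{-1}e^{-c\log^2p}$. This tends to zero if $u>C_1$.

The random walk move does not change $y$. By (20), the independence proposal is rejected with probability at most
$$\gamma\,\mathbb E\|X_S'X_{S^c}y\|^2\le\gamma(s+C)=o(1).$$

Let $t$ be the value of $\theta_S$ when that proposal is made. It is either the initial value or the random walk proposal. Given $z$, each of these has a density bounded by $A^s$. By Markov's inequality, both lie in the ball $\mathcal B=\{t:\|t-\hat\theta_S\|^2\le Cs\}$, except with probability $\zeta_0/8$.

*Step 4: the resulting law is warm.* The function $\tilde h(S,(t,\cdot))$ is quadratic with Hessian $M_{S^cS^c}$, and its value at $0$ is at most $U_S(t)$. Also $\min V_S=\min U_S$. Thus
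$$\int e^{-\tilde h(S,(t,y))}dy\ge\frac{(2\pi)^{(p-s)/2}e^{-U_S(t)}}{\sqrt{\det M_{S^cS^c}}},\qquad \int e^{-h(S,\theta)}d\theta\le\frac{(2\pi)^{(p-s)/2}\,C^s\,e^{-\min U_S}}{\sqrt{\det\Lambda}}.$$
The two Schur factorizations of $\det M$ give $\det M_{S^cS^c}\le(4/3)^s\det\Lambda$. Since $\rho\le1$, for every $t$,
$$\big|U_S(t)-U_S(\hat\theta_S)-\tfrac12\|X_S(t-\hat\theta_S)\|^2\big|\le\sqrt s\,\|t-\hat\theta_S\|.$$
So $U_S-\min U_S\le Cs$ on $\mathcal B$. As $\tilde h\ge h$, the proposal density at $y$, given $t\in\mathcal B$, is at most $e^{Cs}$ times the density of $\check\Pi_\star$ at $(t,y)$.

On the events of Step 3, the law of the state just after the independence move is therefore at most $e^{Cs}\check\Pi_\star$. A subsequent random walk move preserves this bound. We have $\check\Pi_\star\le2\check\Pi$, and later iterations preserve bounds relative to $\check\Pi$.

Choose a constant $m$ with $2^{-m}\le\zeta_0/8$, so that one of the first $m$ iterations is non-lazy except with that probability. We have shown that $\nu^{(\delta_0)}\check P_\gamma^m$ dominates a measure $\nu'\le e^{Cs}\check\Pi$ whose expected mass is at least $1-\zeta_0/2$ for $p$ large. By Lemma 14 and (23),
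$$\mathbb E\|\nu^{(\delta_0)}\check P_\gamma^{m+N}-\check\Pi\|_{\rm tv}\le\frac{\zeta_0}2+\Big(e^{Cs-N/(Cs\log p)}+Ce^{2Cs}p^{-b}\Big)^{1/2}.$$
Since $s=o(\log p)$, the right side is at most $\zeta_0$ once $p$ is large and $N$ exceeds a large multiple of $s^2\log p$. □
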